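# Publishing Entire Attributed Graphs with Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Work on node differential privacy (node-DP) mostly publishes summaries of a graph, such as its degree distribution. We ask how accurately the graph itself can be published. Each of its $n$ nodes carries one of $q$ attribute values, and the error is the number of node deletions and insertions separating the output from an isomorphic copy of the input. We take fixed $\epsilon$, inverse-polynomial $\delta$, and $q$ between a fixed power of $\log n$ and $n$.

For every graph $G$, sparse or dense, the answer is governed by one quantity $\phi_K(G)$: the number of nodes to delete so that the rest consists of small blocks with many interchangeable copies. A single $(\epsilon,\delta)$-node-DP algorithm has error at most $\phi_K(G)+o(n)$, with $K=q\cdot\mathrm{polylog}\,n$. An algorithm that treats $G$ as public and protects only the attributes still has error at least $\phi_K(G)-o(n)$ on random attributes, with $K=q/\mathrm{polylog}\,n$. The cost of anonymization by $k$-automorphism, for $2\le k\le\mathrm{polylog}\,n$, obeys the same bounds, with $\sqrt q$ in place of $q$ in the lower one. Thus node-DP, edge-DP and anonymity cost the same on every graph, up to $o(n)$ and a polynomial change in $q$. Our algorithm takes exponential time, and its guarantee for all $q$ cannot be met in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

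**Keywords:** Differential privacy; Private graph publishing; Graph anonymization; Instance optimality

## 1. INTRODUCTION

The owner of a social network would often like to release the network itself with the names removed. Such releases are open to re-identification [3], and two remedies have been developed. One edits the graph until every node has structurally identical counterparts [8, 12, 26, 27]. The other is *differential privacy* (DP) [11].

Day, Li and Lyu [10] argue that the right form of DP for graphs is node-DP, because it imitates a person opting out with all of her data. They also observe that it is much harder to satisfy than edge-DP. They achieve it for the degree distribution by projecting the input to a bounded-degree graph and releasing a noisy histogram.

In this paper we study two questions behind that work. How much of the graph itself can be published under node-DP? And how much accuracy is lost by insisting on node-DP rather than a weaker protection?

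We consider graphs whose nodes have attributes, and we find that the right target for projection is the class of *cellular* graphs. The nodes of a $K$-cellular graph can be laid out in tables whose rows are interchangeable, where a table with $b$ columns has at least $K^b$ rows. Let $\phi_K(G)$ be the number of nodes that must be deleted from $G$ to make it $K$-cellular. For fixed $\epsilon$, inverse-polynomial $\delta$, and $\mathrm{polylog}\,n\le q\le n$ attribute values, we prove that

$$\phi_{q/\mathrm{polylog}\,n}(G)-o(n)\ \le\ \text{optimal error on }G\ \le\ \phi_{q\cdot\mathrm{polylog}\,n}(G)+o(n),$$

where the error is for worst-case attributes. Nothing is assumed about $G$, and both leading constants are 1. The upper bound is attained by one algorithm that protects whole nodes. The lower bound holds even for algorithms that may reveal every edge.

Our contributions are as follows.

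1. We give a node-DP algorithm attaining the upper bound (Theorem 1). There are too many cellular graphs to select one from a public list. The algorithm instead describes its candidates through secret *landmark* nodes of the input.

2. We prove that every graph splits into a cellular part and a part on which its automorphisms act in few ways (Lemma 5). This gives the lower bound (Theorem 2).

3. We show that $\phi_K$ also governs the cost of $k$-automorphism (Theorem 3). For every family of graphs, node-DP, edge-DP, attribute privacy and anonymity then have exactly the same limiting price over polylogarithmic attribute domains (Corollary 2).

These results are asymptotic and concern what is possible in principle. The algorithm needs $\delta>0$ and exponential time, and the equality of prices needs a growing attribute domain. Section 4.5 shows that none of these three restrictions can simply be dropped.

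Section 2 defines the problem. Section 3 presents the algorithm, and Section 4 proves its optimality. Related work and conclusions are in Sections 5 and 6.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Graphs are simple and undirected. A number $n\ge4$ is public, and input graphs have node sets contained in $[n]$. We write $\log$ for the logarithm to base 2 and put $B=\lceil\log n\rceil\ge2$. For a graph $G=(V,E)$ and a map $\chi:V\to[q]$, the *attributed graph* $G_\chi$ gives node $v$ the attribute $\chi(v)$. Isomorphisms and automorphisms of attributed graphs must preserve attributes. We write $|F|$ for the number of nodes of $F$.

**Utility Metric.** An algorithm receives an attributed graph $F$ and outputs an attributed graph $H$. Its error is

$$d(F,H)=\min\{|X|+|Y| : F-X\cong H-Y\},$$

where $X$ and $Y$ are node sets. Every isomorphism-invariant statistic of node sensitivity 1 differs by at most $d(F,H)$ between $F$ and $H$. The empty output has error $|F|$.

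### 2.2 Differential Privacy

DEFINITION 1. *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP for a symmetric neighbor relation if, for all neighbors $F,F'$ and all sets $S$ of outputs,*

$$\Pr[\mathcal A(F)\in S]\le e^\epsilon\Pr[\mathcal A(F')\in S]+\delta.$$

**Group Privacy.** For inputs joined by $g$ neighbor steps, the same inequality holds with parameters $(g\epsilon,\ ge^{g\epsilon}\delta)$.

**Posterior Bounds.** The next lemma says that a private output leaves most of a collection of independent secrets hard to guess. Arguments of this kind appear in [24].

LEMMA 1. *Let $Z_1,\dots,Z_N$ be independent random variables with finite ranges. Let $\mathcal A$ be $(\epsilon,\delta)$-DP with respect to changing one coordinate, and let $H=\mathcal A(Z)$. There is a set of* exposed *indices, determined by $(Z,H)$ and of expected size at most $2\delta N$, with the following property. For every possible output $y$, every $I\subseteq[N]$, and all sets $S_i$,*

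$$\Pr[\,\forall i\in I:\ Z_i\in S_i\text{ and }i\text{ is not exposed}\mid H=y\,]\le\prod_{i\in I}2e^\epsilon\Pr[Z_i\in S_i].$$

Appendix A contains the proof.

### 2.3 Node-DP, Weaker Privacy, or Anonymity

We compare three neighbor relations.

- In **node-DP**, one graph arises from the other by deleting a node with its attribute and edges.
- In **edge-DP**, the graphs differ in one edge or one attribute, as in [4].
- In **attribute-DP**, they differ in one attribute. Such an algorithm may depend on the underlying graph arbitrarily.

An edge or an attribute can be changed by deleting a node and inserting it again. So node-DP implies edge-DP, with the group-privacy parameters for $g=2$, and edge-DP implies attribute-DP.

For anonymity we use the notion of Zou, Chen and Özsu [27], applied to attributed graphs.

DEFINITION 2. *An attributed graph is $k$-automorphic if it has automorphisms $\sigma_1,\dots,\sigma_k$ such that $\sigma_1(v),\dots,\sigma_k(v)$ are distinct for every node $v$. Let $\mathrm{anon}_k(F)$ be the minimum of $d(F,H)$ over $k$-automorphic graphs $H$.*

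A $k$-automorphic release need not satisfy any form of DP. We compare only what these notions cost.

### 2.4 Existing Approaches

Projections and Lipschitz extensions [1, 4, 10, 13, 15, 23] reduce node-DP to the case of bounded degree. This does not settle our problem. We will see bounded-degree graphs that cannot be published accurately and dense graphs that can.

A general approach is to run the exponential mechanism [19] over a public net of outputs. For pure metric privacy on connected spaces this is essentially minimax optimal [5]. Proposition 1 shows that no pure-DP algorithm attains our bound.

For tabular data, one can release those rows whose noisy multiplicities are large [16, 17]. In a graph, the rows are not given, and they are unstable. Adding one node can split every class of interchangeable nodes.

## 3. PROPOSED APPROACH

Section 3.1 defines the graphs to which we project. Section 3.2 gives the algorithm, and Sections 3.3 and 3.4 analyze it.

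### 3.1 Cellular Graphs

DEFINITION 3. *An* arrangement *of a graph is a partition of its nodes into rectangular arrays, called* tables, *such that adjacency between two distinct nodes depends only on their two columns and on whether they share a row. Different tables have different rows and columns. If the graph is attributed, attributes must be constant on each column.*

*For $K\ge2$, a graph is $K$-cellular if it has an arrangement in which every table with $b$ columns has at least $K^b$ rows. Let $\phi_K(G)$ be the least $|X|$ such that $G-X$ is $K$-cellular.*

The name comes from the analogous infinite structures in model theory [7, 25]. The empty graph is $K$-cellular, and $\phi_K$ is nondecreasing in $K$. Here are three examples.

- **Blow-ups.** Replace each node of any graph by $K$ nonadjacent twins. Each twin class is a table with one column, so $\phi_K=0$.

- **Planar graphs.** Let $s=\lfloor\sqrt{\log n}/2\rfloor$. Deleting $O(n/\sqrt s)$ nodes leaves components of size at most $s$ [18]. Make one table for each isomorphism type, with the components as rows. Discarding tables with fewer than $K^s$ rows costs at most $sK^s2^{s^2}$ nodes. So $\phi_K=o(n)$ for polylogarithmic $K$.

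- **Cubic graphs of girth above $\log_K n$, with $K\ge5$.** An edge between different rows would force a degree of at least 4. So every $K$-cellular induced subgraph is a forest. Counting edges gives $3n/2-3\phi_K\le n-\phi_K$, that is, $\phi_K\ge n/4$.

The height $K^b$ lets a table absorb attributes.

LEMMA 2. *Let $j\ge1$ be an integer and $K=jBq$. From any $G_\chi$, one can delete at most $\phi_K(G)+n/B$ nodes so that the remaining attributed graph has an arrangement whose tables have at most $B$ columns and at least $j$ rows.*

PROOF OF LEMMA 2. Delete $\phi_K(G)$ nodes to make $G$ $K$-cellular. A table with $b$ columns and $t$ rows satisfies $2^b\le K^b\le t\le n$, so $b\le B$. Split it into at most $q^b$ tables according to the attribute vectors of its rows. Discard those with fewer than $j$ rows. The number of rows lost is at most $jq^b\le tj(q/K)^b\le t/B$. □

### 3.2 Describing a Graph by Landmarks

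Let $q\le n$, $0<\epsilon\le1$ and $0<\delta<1$. Set

$$h=\left\lceil\frac{8B\,(5B^3+\ln(1/\delta))}{\epsilon}\right\rceil,\qquad \lambda=4B,\qquad \beta=\frac{\epsilon}{8B^2}.$$

The expensive part of a cellular graph is the adjacency matrix of its columns, which can hold $n^2/\mathrm{polylog}\,n$ bits. We avoid listing these bits by pointing to one input node for each column.

**Descriptions.** A *description* $D$ for an input $F$ consists of:

- a possibly empty sequence of tables of abstract *entries*, each with at most $B$ columns and at least $h$ rows, and with at most $n$ entries in total;
- for each table, a graph on its columns, called its *row graph*;
- for each column $c$, an attribute, a bit $z_c$, and a *landmark* $u_c\in V(F)$, with all landmarks distinct.

Define a symmetric 0/1 matrix $A_D$ on the columns. Put $A_D(c,c)=z_c$. For $c\ne c'$, let $A_D(c,c')$ indicate whether $u_c$ and $u_{c'}$ are adjacent in $F$.

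The graph $H_D$ has the entries as its nodes, each with the attribute of its column. Two entries in the same row are joined according to the row graph. Two entries in different rows are joined according to $A_D$. Entries are named by their positions, so $H_D$ contains no identifiers from $F$.

**Quality Function.** A *fit* of $D$ in $F$ is an injective map $f$ from a subset of the entries to non-landmark nodes of $F$ such that:

- **(F1)** $f$ is an isomorphism between the attributed subgraphs induced by its domain in $H_D$ and its image in $F$;
- **(F2)** for every mapped entry $x$, in column $c'$, and every column $c$, the nodes $f(x)$ and $u_c$ are adjacent exactly when $A_D(c,c')=1$.

Entries outside the domain are *missing*. The value of $f$ is $|H_D|$ minus $\lambda$ times the number of missing entries. The quality $s_F(D)$ is the largest value of a fit. It is well defined because the empty map is a fit.

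---

**Algorithm 1** LandmarkRelease.

**Input:** An attributed graph $F$ and public parameters $n,q,\epsilon,\delta$.
**Output:** An attributed graph.

1: Compute $s_F(D)$ for every description $D$ for $F$.
2: Select $D$ with probability proportional to $\exp(\beta s_F(D))$.
3: **return** $H_D$, keeping the landmarks secret.

---

THEOREM 1. *Let $q\le n$, $0<\epsilon\le1$ and $0<\delta<1$. Algorithm 1 is $(\epsilon,\delta)$-node-DP. On every input $G_\chi$, its expected error is at most*

$$\phi_{2hBq}(G)+2n/B.$$

The theorem is the combination of Lemmas 3 and 4 below. Both use the following count.

Encode a description column by column. The record of a column gives whether it starts a table, its height, its adjacencies to earlier columns in the row graph, its attribute, its bit and its landmark. There are at most $2^{4B+2}$ records. Allowing a blank record for padding, and using $B\ge2$, we get

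$$\#\{\text{lists of at most }j\text{ columns}\}\le 2^{(4B+3)j}\le e^{4Bj}.\tag{1}$$

### 3.3 Privacy

The usual analysis of the exponential mechanism does not apply, because the candidates depend on the input. We show that, outside an event of probability $\delta$, a landmark has many substitutes that produce exactly the same output.

LEMMA 3. *Algorithm 1 is $(\epsilon,\delta)$-node-DP.*

PROOF OF LEMMA 3. Let $F=F'-v$. Write $w(D)=e^{\beta s_F(D)}$ and $w'(D)=e^{\beta s_{F'}(D)}$. For a set $S$ of outputs, let $w(S)$ and $w'(S)$ be the total weights of the descriptions for $F$ and for $F'$, respectively, whose outputs lie in $S$. Let $Z$ and $Z'$ be the corresponding weights of all descriptions.

Fix an optimal fit $f_D$ in $F'$ for each description $D$ for $F'$. Call $D$ *deficient* if $f_D$ misses more than half of the entries of some column. We divide the descriptions for $F'$ into three kinds.

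*Case 1: $v$ is not a landmark.* These are exactly the descriptions for $F$, and each has the same output for both inputs. A fit in $F$ is a fit in $F'$. A fit in $F'$ becomes a fit in $F$ after dropping at most one entry. Hence

$$w(D)\le w'(D)\le e^{\beta\lambda}w(D)\le e^{\epsilon/2}w(D).\tag{2}$$

*Case 2: $v$ is a landmark and $D$ is deficient.* Remove the first table having a column more than half missing, together with its landmarks. Call the result $D^-$. Suppose this table has $b$ columns and $t$ rows. Restricting $f_D$ gives a fit of $D^-$, so

$$s_{F'}(D^-)\ge s_{F'}(D)-bt+\lambda t/2\ge s_{F'}(D)+Bh.$$

To recover $D$ from $D^-$, it suffices to give the position of the removed table and its columns. By (1), there are at most $ne^{4B^2}\le e^{5B^2}$ choices. So the descriptions of this kind have total weight at most

$$e^{5B^2-\beta Bh}Z'\le\delta Z'.\tag{3}$$

*Case 3: $v=u_c$ and $D$ is not deficient.* Write $A=A_D$, and let

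$$M=\{c' : A(c',\cdot)=A(c,\cdot)\}.$$

At least $|M|h/2$ entries in the columns of $M$ are mapped by $f_D$. For each such entry $x$, form $D_x$ from $D$ by replacing the landmark $v$ with $f_D(x)$. These are distinct descriptions for $F$. Let $c'$ be the column of $x$. We verify three facts.

(a) *The output is unchanged.* For $c''\ne c$, condition (F2) says that the adjacency of $f_D(x)$ and $u_{c''}$ is $A(c',c'')=A(c,c'')$. Hence $A_{D_x}=A$ and $H_{D_x}=H_D$.

(b) *Little weight is lost.* Drop the row of $x$ from the domain of $f_D$. The remaining image avoids both $v$ and $f_D(x)$. A remaining entry $y$, in column $c''$, lies in a different row from $x$. By (F1), the adjacency of $f_D(y)$ and $f_D(x)$ is $A(c',c'')=A(c,c'')$. This is (F2) for the new landmark. So we have a fit of $D_x$ in $F$ with at most $B$ more missing entries, and

$$w'(D)\le e^{\beta\lambda B}w(D_x)=e^{\epsilon/2}w(D_x).$$

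(c) *The set $M$ is determined by $D_x$, $v$ and $F'$.* The adjacency of $v$ and $u_{c''}$ is $A(c,c'')$ for $c''\ne c$. By (F2), the adjacency of $v$ and $f_D(x)$ is $A(c,c')=A(c',c)=A(c,c)$. So the vector of adjacencies of $v$ to the landmarks of $D_x$ equals $A(c,\cdot)$. This vector and $A_{D_x}$ determine $M$.

Now divide $w'(D)$ equally among the descriptions $D_x$. By (b), each share is at most $2e^{\epsilon/2}w(D_x)/(|M|h)$. By (c), all shares received by one description come with the same set $M$. There are at most $|M|$ of them, because the sender is recovered by making $v$ the landmark of some column in $M$. So each description $D^*$ for $F$ receives at most $(2e^{\epsilon/2}/h)\,w(D^*)$. By (a), all of it comes from descriptions with the same output as $D^*$.

*Combining the cases.* Since $e^{\epsilon/2}(1+2/h)\le e^\epsilon$, we obtain

$$w(S)\le w'(S)\le e^\epsilon w(S)+\delta Z'\qquad\text{for every }S.$$

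In particular, $Z\le Z'$ and $(1-\delta)Z'\le e^\epsilon Z$. Put $P=w(S)/Z$ and $P'=w'(S)/Z'$. Then $P'\le e^\epsilon P+\delta$. Also $(1-\delta)P\le e^\epsilon P'$, which gives $P\le e^\epsilon P'+\delta$. □

### 3.4 Accuracy

LEMMA 4. *On input $F=G_\chi$, Algorithm 1 has expected error at most $\phi_{2hBq}(G)+2n/B$.*

PROOF OF LEMMA 4. If an optimal fit of $D$ has $\mu$ missing entries, then

$$d(F,H_D)\le|F|-(|H_D|-\mu)+\mu\le|F|-s_F(D).\tag{4}$$

Apply Lemma 2 with $j=2h$. In each resulting table, with $b$ columns, take the node in row $p$ and column $p$ as the landmark of column $p$. Then discard the first $b$ rows. At least $2h-B\ge h$ rows remain.

The landmarks lie in distinct rows, none of which remain. So their adjacencies to one another, and to the remaining nodes, are those that the arrangement prescribes for different rows. Choose the bits $z_c$, the attributes and the row graphs from the arrangement as well. This gives a description with a fit that misses nothing. There are at most $n/h$ columns, so the discarded rows hold at most $Bn/h$ nodes. Therefore

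$$\max_D s_F(D)\ge|F|-\phi_{2hBq}(G)-n/B-Bn/h.$$

For the distribution in Step 2, the sum of $\beta\,\mathbb E s_F(D)$ and the entropy equals $\ln Z$, which is at least $\beta\max_Ds_F(D)$. By (1), the entropy is at most $4Bn/h$. Hence

$$\mathbb E s_F(D)\ge\max_Ds_F(D)-\frac{32B^3n}{\epsilon h}.$$

Since $h\ge40B^4/\epsilon$, we have $Bn/h+32B^3n/(\epsilon h)\le n/B$. The lemma follows from (4). □

## 4. OPTIMALITY

We now show that weaker protections do not permit a better release. An accurate private release, or a cheap anonymization, forces a large induced subgraph to have very many automorphisms. We first prove that such automorphisms come from tables.

### 4.1 Graphs with Many Automorphisms

LEMMA 5. *Let $G$ have at most $n$ nodes, let $K\ge2$, and put $\Lambda=2KB^8$. There is a node set $W$ such that $G-W$ is $K$-cellular and the automorphisms of $G$ have at most $2^n\Lambda^{|W|}$ distinct restrictions to $W$.*

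The proof fixes a few nodes until the images of the others are nearly independent in pairs. This adapts the pinning technique of [20, 22] to a permutation group, where it yields exact structure.

PROOF OF LEMMA 5. Let $\Gamma$ be the automorphism group of $G$, and let $L=B^2$. For a subgroup $\Delta$, write $\Delta u$ for the orbit of $u$ and $\Delta_v$ for the stabilizer of $v$. Define

$$\Phi(\Delta)=\sum_u\log|\Delta u|\in[0,nB].$$

*Pinning.* Start with $\Delta=\Gamma$. While some node $v$ has $\Phi(\Delta)-\Phi(\Delta_v)>L$, replace $\Delta$ by $\Delta_v$. There are at most $n/B$ steps, and each multiplies the index by at most $n\le2^B$. So the final group has index at most $2^n$ in $\Gamma$, and

$$\sum_u\log\frac{|\Delta u|}{|\Delta_vu|}\le L\qquad\text{for every }v.\tag{5}$$

*Links.* The orbit of an ordered pair has size

$$|\Delta(u,v)|=|\Delta v|\,|\Delta_vu|=|\Delta u|\,|\Delta_uv|.\tag{6}$$

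Call distinct nodes $u,v$ *linked* if $|\Delta(u,v)|\le\frac12|\Delta u||\Delta v|$, or equivalently if $|\Delta_vu|\le\frac12|\Delta u|$. This relation is symmetric and $\Delta$-invariant. Let $N[v]$ consist of $v$ and the nodes linked to it.

We have $|N[v]|\le L$. Indeed, if $\Delta$ fixes $v$, then $N[v]=\{v\}$. Otherwise every member of $N[v]$, including $v$, contributes at least 1 to (5), and no term is negative.

If $u\in N[v]$, then $\Delta_uv\subseteq N[u]$. So (6) gives

$$|\Delta u|\ge|\Delta v|/L.\tag{7}$$

*Large orbits give small components.* Suppose $|\Delta v|\ge2L^4$, and let $w$ be within two links of $v$. Applying (7) twice gives $|\Delta w|\ge2L^2$. The nodes within two links of $v$ form a $\Delta_v$-invariant set of size at most $L^2$. Hence $|\Delta_vw|\le L^2\le\frac12|\Delta w|$, and so $w\in N[v]$. It follows that the whole component of $v$ in the link graph is $N[v]$.

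Call a component of the link graph *mobile* if it contains a node whose orbit has size at least $2L^4$. Mobile components have at most $L$ nodes, and $\Delta$ permutes them. An orbit of $t$ mobile components, each of size $b$, is *tall* if $t\ge K^b$. Let $W$ be the set of nodes outside the components of tall orbits.

*The graph $G-W$ is $K$-cellular.* Make one table for each tall orbit. List one of its components in any order as the first row. For each other component, apply to this list an element of $\Delta$ that maps the first component onto it.

All rows of a table then induce the same graph on its columns, and each column lies within one $\Delta$-orbit. Nodes $u,v$ in different rows, of the same or different tables, are not linked. So $\Delta(u,v)$ contains more than half of $\Delta u\times\Delta v$, and only one orbit of pairs can do so. All pairs from two given columns and different rows therefore lie in one $\Delta$-orbit. They are all adjacent or all nonadjacent, as required.

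*Counting restrictions.* Under $\Delta$, a node in a non-mobile component has fewer than $2L^4\le\Lambda$ possible images. A mobile component of size $b$, in an orbit that is not tall, can be mapped in at most $t\cdot b!\le(KL)^b\le\Lambda^b$ ways. So $\Delta$ has at most $\Lambda^{|W|}$ restrictions to $W$. Every element of $\Gamma$ is an element of $\Delta$ followed by one of at most $2^n$ coset representatives. □

We use the lemma in the following form. For $G=(V,E)$ and $U\subseteq V$, let $W_U$ be the set that it gives for $G[U]$. Since $G[U]-W_U$ is $K$-cellular,

$$|W_U|\ge\phi_K(G)-|V\setminus U|.\tag{8}$$

Any two isomorphisms from $G[U]$ to a fixed graph differ by an automorphism of $G[U]$. So these isomorphisms also have at most $2^n\Lambda^{|W_U|}$ restrictions to $W_U$.

### 4.2 Protecting Only the Attributes

THEOREM 2. *Let $G$ have at most $n$ nodes, let $K\ge2$, and let $q\ge2KB^9$. Let $\mathcal A$ be $(\epsilon,\delta)$-attribute-DP, for any $\epsilon,\delta\ge0$. For uniformly random $\chi:V\to[q]$,*

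$$\mathbb E\,d(G_\chi,\mathcal A(G_\chi))\ \ge\ \phi_K(G)-\frac{(6+2\epsilon)n}{\log B}-2\delta n-1.$$

PROOF OF THEOREM 2. Put $\ell=(6+2\epsilon)n/\log B$ and $H=\mathcal A(G_\chi)$. Apply Lemma 1 to the attributes, and let $R$ be the set of exposed nodes. We claim that the following holds with probability at least $1-2^{-n}$:

$(*)$ if $|H|\le2n$ and $G_\chi-X$ is isomorphic to an induced subgraph of $H$, then $|X|+|R|>\phi_K(G)-\ell$.

Condition on an output $H$ with $|H|\le2n$. Suppose $(*)$ fails for $X$, and put $U=V\setminus(X\cup R)$. Then $G_\chi[U]$ is isomorphic to an induced subgraph of $H$. No node of $W_U$ is exposed, and $|W_U|\ge\ell$ by (8).

There are at most $2^n$ choices of $U$ and at most $2^{2n}$ choices of the induced subgraph. Given both, the isomorphism has at most $2^n\Lambda^{|W_U|}$ possible restrictions to $W_U$. Each restriction prescribes $\chi$ on $W_U$. By Lemma 1, the probability that a given prescription is correct with no node of $W_U$ exposed is at most $(2e^\epsilon/q)^{|W_U|}$.

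Since $\Lambda/q\le1/B$, the probability that $(*)$ fails is at most

$$2^{4n}(2e^\epsilon)^nB^{-\ell}\le2^{-n}.$$

This proves the claim. If $|H|>2n$, the error exceeds $n$. So whenever $(*)$ holds, $d(G_\chi,H)+|R|>\phi_K(G)-\ell$. Take expectations, using $\mathbb E|R|\le2\delta n$ and $n2^{-n}\le1$. □

### 4.3 The Cost of Anonymity

THEOREM 3. *Let $G$ have at most $n$ nodes, and let $k\ge2$.*

*(a) For every $\chi:V\to[q]$, we have $\mathrm{anon}_k(G_\chi)\le\phi_{kBq}(G)+n/B$.*

*(b) If $K\ge2$ and $q\ge(2KB^9)^2$, then all but a $2^{-n}$ fraction of the maps $\chi$ satisfy $\mathrm{anon}_k(G_\chi)\ge\phi_K(G)-4n/\log B$.*

PROOF OF THEOREM 3. For (a), apply Lemma 2 with $j=k$. Shifting the rows of every table cyclically is an automorphism, and its first $k$ powers send each node to $k$ distinct nodes.

For (b), put $\ell=4n/\log B$. Suppose $H$ is $k$-automorphic and $\psi:G_\chi-X\to H-Y$ is an isomorphism with $|X|+|Y|\le\phi_K(G)-\ell$. The automorphism $\sigma=\sigma_1^{-1}\sigma_2$ of $H$ fixes no node. Define

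$$U=\{u\in V\setminus X:\sigma\psi(u)\notin Y\},\qquad\pi=\psi^{-1}\sigma\psi\ \text{ on }U.$$

Then $|V\setminus U|\le|X|+|Y|$, so $|W_U|\ge\ell$ by (8). The map $\pi$ is an isomorphism from $G[U]$ to $G[\pi(U)]$. It preserves $\chi$ and fixes no node.

There are at most $4^n$ choices of the pair $U,\pi(U)$. For each, there are at most $2^n\Lambda^{|W_U|}$ possible restrictions of $\pi$ to $W_U$. Fix one that has no fixed node. The arcs $u\to\pi(u)$ for $u\in W_U$ form disjoint paths and cycles, and every cycle has length at least 2. So at least $|W_U|/2$ of the equations $\chi(u)=\chi(\pi(u))$ are independent. A uniform $\chi$ satisfies them with probability at most $q^{-|W_U|/2}$.

Since $\Lambda/\sqrt q\le1/B$, the total probability is at most $8^nB^{-\ell}=2^{-n}$. □

The weaker notion of $k$-symmetry [26] asks only that all orbits have size at least $k$. Part (b) holds for it with a further loss of $2n/k$. Indeed, we may assume $|H|\le2n$. By Burnside's lemma, some automorphism fixes at most $2n/k$ nodes, and we remove their preimages from $U$.

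### 4.4 Comparing the Prices

In this subsection, fix $\epsilon\in(0,1]$ and let $\delta=\delta(n)$ satisfy $\delta\ge n^{-\log n}$ and $\delta=o(1)$. Then $h=O(\log^4n)$. Taking $K=2hBq$ in Theorems 1 and 2 gives instance optimality.

COROLLARY 1. *Let $q\le n$ and $q'=4hB^{10}q$. For every graph $G$ and every $\chi:V\to[q]$, the expected error of Algorithm 1 is at most $o(n)$ plus the optimal worst-case expected error of $(\epsilon,\delta)$-attribute-DP on $G$ with $q'$ attribute values. The $o(n)$ term is $O(n/\log\log n+\delta n)$, uniformly in $G$.*

The change of attribute domain disappears in a limit. Let $\mathcal C$ be any family of graphs, and let $\mathcal C_n$ be its members with node set $[n]$. For an integer $a$, consider the inputs $G_\chi$ with $G\in\mathcal C_n$ and $q=B^a$.

For each of the three forms of $(\epsilon,\delta)$-DP, let $\mathrm{cost}_a(n)$ be the minimax expected error on these inputs. For anonymity, let it be the maximum of $\mathrm{anon}_k(G_\chi)$, where $2\le k=k(n)\le\log^{O(1)}n$. Maxima over an empty set are 0. Define the *price* of each notion on $\mathcal C$ as

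$$\lim_{a\to\infty}\ \limsup_{n\to\infty}\ \mathrm{cost}_a(n)/n.$$

COROLLARY 2. *For every family $\mathcal C$, the prices of node-DP, edge-DP, attribute-DP and $k$-automorphism exist and are equal. Their common value is $\lim_{a\to\infty}g(a)$, where*

$$g(a)=\limsup_{n\to\infty}\ \max_{G\in\mathcal C_n}\ \phi_{B^a}(G)/n.$$

PROOF OF COROLLARY 2. The function $g$ is nondecreasing and bounded, so it has a limit.

Algorithm 1 with parameters $(\epsilon/2,\delta/6)$ satisfies all three forms of $(\epsilon,\delta)$-DP. By Theorems 1 and 3(a), each of the four quantities $\limsup_n\mathrm{cost}_a(n)/n$ is at most $g(a+C)$, for a constant $C$ independent of $a$.

Each form of DP implies $(2\epsilon,o(1))$-attribute-DP. For large $a$, apply Theorems 2 and 3(b) with $K=B^{a/2-10}$. They show that each of the four quantities is at least $g(a/2-10)$. Now let $a\to\infty$. □

By the examples in Section 3.1, the common price is 0 for planar graphs. It is at least $1/4$ for cubic graphs of logarithmic girth.

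### 4.5 Analysis of the Restrictions

**The roles of $\delta$ and $q$.** The next result shows that tables must be tall relative to $\ln(1/\delta)/\epsilon$.

PROPOSITION 1. *Fix $\epsilon>0$. Let $K\ge2$ divide $n$, with $K=o(\sqrt n)$ and $\delta Ke^{2\epsilon K}=o(1)$. Every $(\epsilon,\delta)$-node-DP algorithm has expected error at least $(1-o(1))n$ on some $n$-node blow-up with classes of size $K$, even when all attributes are equal.*

PROOF OF PROPOSITION 1. Blow up a uniformly random graph $T$ on $m=n/K$ nodes. Let $Z_i$ list the adjacencies of node $i$ of $T$ to earlier nodes. Changing $Z_i$ takes $2K$ node steps, so Lemma 1 applies with parameters $(2K\epsilon,o(1))$.

Fix $\gamma>0$ and put $j=\lceil\gamma m\rceil$. With probability $1-o(1)$, at most $\gamma m$ indices are exposed. If the error is at most $(1-3\gamma)n$, then $|H|\le2n$ and at least $3\gamma m$ classes contain a node matched to $H$. So, for large $n$, some $j$ unexposed nodes of $T$ induce a graph that is also an induced subgraph of $H$.

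Given $H$, take a union bound over these nodes and their images. By Lemma 1, the probability is at most

$$2^m(2n)^j(2e^{2K\epsilon})^j\,2^{-j(j-1)/2}.$$

This is $o(1)$, because $m/(K+\log n)\to\infty$. Since $\gamma$ was arbitrary, the result follows. □

These graphs have $\phi_K=0$. Taking $\delta=0$ shows that pure DP cannot attain the guarantee of Theorem 1 with polylogarithmic table heights.

Now take $\delta=1/n$, $K$ about $\sqrt{\log n}$, and constant $q$. Attribute-DP has error $O(qn/(\epsilon K))=o(n)$ on these graphs, by releasing a noisy attribute histogram for each class. Node-DP has error at least $(1-o(1))n$. So the equality of prices fails for constant attribute domains.

**Running time.** We use the following result [9]. For some constant $\gamma>0$, it is NP-hard to estimate the minimum vertex cover size of an $n$-node cubic graph to within $\gamma n$.

PROPOSITION 2. *Fix $\epsilon\in(0,1]$, and let $\delta=1/n$ and $q=\lceil n^{0.6}\rceil$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time $(\epsilon,\delta)$-node-DP algorithm has expected error at most $\phi_{2hBq}(G)+o(n)$ on all inputs.*

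PROOF OF PROPOSITION 2. Let $G$ be cubic, with minimum vertex cover size $\tau\le3n/4$. Let $\sqrt n<K\le n/4$, with $n$ large. Every table in a $K$-cellular induced subgraph has one column, and the degree bound forces the subgraph to be edgeless. Conversely, a maximum independent set forms one table. Hence $\phi_K(G)=\tau$. This applies both to $K=2hBq$ and to $K=q/(2B^9)$.

Run the supposed algorithm with uniform attributes, and let $X,Y$ attain $d(G_\chi,H)$. By the proof of Theorem 2, the error is at least $\tau-o(n)$ with probability $1-o(1)$. Its mean is at most $\tau+o(n)$, so with probability $1-o(1)$ it is $\tau\pm o(n)$.

In that case $|H|\le2n$, and $(*)$ gives $|X|\ge\tau-o(n)$ with probability $1-o(1)$. Then $|Y|=o(n)$, and $n-|H|=|X|-|Y|$ estimates $\tau$ to within $o(n)$. □

## 5. RELATED WORK

**Node-DP on Graph Data.** Early node-private algorithms appear in [4, 15]. Degree distributions were treated by Raskhodnikova and Smith [23] and by Day, Li and Lyu [10]. Jain, Smith and Wagaman [13] and Aden-Ali et al. [1] developed greedy projections into general tools for removing degree bounds. Node-private graphon estimation [6] releases a model of the graph up to relabeling. Jorgensen, Yu and Cormode [14] synthesize attributed graphs from model parameters learned under edge-DP. To our knowledge, none of this work determines the node edit distance achievable on a given graph.

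**Release in a Metric Space.** The closest general result is that of Boedihardjo, Strohmer and Vershynin [5]. They bound minimax accuracy under pure metric privacy through packing numbers. Our bounds hold graph by graph, and our algorithm works where pure privacy fails. Newman and Sohler [21] showed that a bounded-degree hyperfinite graph is approximately determined by its local statistics. Our planar example follows their idea of describing a graph by the frequencies of its small pieces. Cellular graphs also allow arbitrary dense connections between tables, which is why we need landmarks.

**Anonymity and DP.** Automorphism-based anonymity is studied in [8, 12, 26, 27]. Those works measure distortion m in other ways than our node distance. For tabular data, Li, Qardaji and Su [17] show that sampling, followed by data-independent generalization and suppression of rare rows, satisfies DP. Theorem 1 is a counterpart for graphs, in which the grouping depends on the data. Theorems 2 and 3 supply converses.

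**Large Permutation Groups.** It is a classical theme that permutation groups with few orbits on subsets involve large alternating groups; see Babai and Pyber [2]. Lemma 5 is in this spirit. It gives the form needed here, in which interchangeable rows cover all nodes outside an explicitly controlled set. Its pinning step is borrowed from [20, 22].

## 6. CONCLUSION

For attribute domains of size between a fixed power of $\log n$ and $n$, the accuracy with which a graph can be published is governed by its distance to a cellular graph. One node-DP algorithm attains this accuracy on every graph, up to $o(n)$ and a polylogarithmic factor in the domain size. With a polynomial change in the domain size, the same distance is already the cost of giving each node one indistinguishable counterpart. In this regime, the protection advocated in [10] carries no first-order penalty in accuracy.

Our main lower bounds do not cover small attribute domains, and their $o(n)$ terms decay slowly. Polynomial-time approximations of our guarantee, and extensions to hypergraphs, remain to be found.

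## APPENDIX

## A. PROOF OF LEMMA 1

PROOF OF LEMMA 1. Let $T_i$ be the set of triples $(z_{<i},z_i,y)$ of positive probability for which

$$\Pr[Z_i=z_i\mid Z_{<i}=z_{<i},\,H=y]>2e^\epsilon\Pr[Z_i=z_i].$$

Call $i$ exposed if $(Z_{<i},Z_i,H)\in T_i$, and let $p_i$ be the probability of this event.

Obtain $Z'$ from $Z$ by resampling coordinate $i$, and put $H'=\mathcal A(Z')$. Applying privacy for each fixed pair $Z,Z'$ and averaging gives

$$p_i\le e^\epsilon\Pr[(Z_{<i},Z_i,H')\in T_i]+\delta.$$

The pair $(Z_{<i},H')$ is independent of $Z_i$ and has the same distribution as $(Z_{<i},H)$. By the definition of $T_i$, the probability on the right is

$$\sum_{(z_{<i},z_i,y)\in T_i}\Pr[Z_{<i}=z_{<i},\,H=y]\,\Pr[Z_i=z_i]\le\frac{p_i}{2e^\epsilon}.$$

Thus $p_i\le p_i/2+\delta$, so $p_i\le2\delta$. Summing over $i$ bounds the expected number of exposed indices.

Now condition on $H=y$ and reveal $Z_1,Z_2,\dots$ in order. Given any prefix, each value $z_i$ that leaves $i$ unexposed has conditional probability at most $2e^\epsilon\Pr[Z_i=z_i]$. So the conditional probability that $Z_i\in S_i$ and $i$ is unexposed is at most $2e^\epsilon\Pr[Z_i\in S_i]$. Multiplying over $i\in I$ proves the stated inequality. □
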